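# A Quantum Algorithm for Ground States of Noncommuting Hamiltonians with Few Low Energy States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hastings's short path algorithm beats Grover search on a classical objective function whose terms all have the same degree, provided that there are not too many low energy states. Both hypotheses still make sense when the terms do not commute, and we show that they still give a speedup. Our algorithm uses polynomially many qubits, finds the ground state energy to any inverse polynomial precision, and prepares a state with that energy. Its runtime is an explicit functional of the density of states, with no assumption on gaps, signs or mixing. For the Heisenberg spin glass on $N$ qubits the time is $2^{0.327N}$. For every admissible density of states, we also show that the exponent is optimal among algorithms that use the Hamiltonian as a black box.

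## I. Introduction

The standard way to find the ground state energy of a local Hamiltonian on $N$ qubits combines phase estimation with amplitude amplification [2]. Up to polynomial factors it takes time $2^{N/2}$, the cost of Grover search. Faster algorithms are known if one accepts an error proportional to the total interaction strength [3–5], and for certain frustration-free Hamiltonians [6]. At inverse polynomial precision some assumption seems necessary. By Ref. [7], a smaller exponent for all 3-local Hamiltonians would beat Grover search for every verifier with $o(N^2)$ gates and $o(N)$ work qubits.

For diagonal Hamiltonians, Hastings [1] found such an assumption. If all terms have the same degree, then either his short path algorithm beats Grover search or there are very many low energy states. Dalzell et al. [8] reduced the condition to a bound at a single energy. Le Gall and Tamaki [9] obtained a better exponent by sampling a string of fairly low energy and searching a Hamming ball around it. Ozgul and Chakrabarti [10] improved on this under further regularity conditions.

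Neither the degree nor the number of low energy states refers to the computational basis. Does the dichotomy survive when the terms do not commute?

The existing proofs do not answer this. The short path analysis sums nonnegative amplitudes over paths of bit strings. The ball search reuses one expensive sample in exponentially many trials, and an unknown quantum state cannot be copied for that purpose. If every trial needs a fresh sample from a subspace of dimension $W$, the cost is $\sqrt{2^N/W}\cdot\sqrt W$ and nothing is gained.

We show that the dichotomy does survive, and we determine the best exponent that follows from these two hypotheses alone.

### A. Problem Definition

Let $H=\sum_P c_PP$ be a real combination of Pauli strings of weight exactly $D$, with $D$ fixed. Let $J=\sum_P|c_P|$, and let $E_0$ be the least eigenvalue of $H$.

For $0\le r\le1$, let $\mathcal N_r$ be the depolarizing channel, which multiplies a string of weight $k$ by $r^k$. Equivalently, $\mathcal N_r(A)=\sum_P\pi_r(P)PAP$, where $\pi_r$ puts each of $X,Y,Z$ on each qubit independently with probability $(1-r)/4$. The only consequence of the degree that we use is
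$$\mathcal N_r(H)\preceq r^DH\qquad(0\le r\le1).\tag{1}$$

We call this the "degree condition". Our results hold for any $H$ that obeys it, provided that $H/J$ has an efficient block encoding for some $J$ with $\|H\|\le J\le{\rm poly}(N)|E_0|$.

This includes mixed degrees. If the weights lie between $1$ and $D$, then $\|\mathcal N_r(H)-rH\|\le(D-1)(1-r)J$. So $H-(D-1)J$ obeys Eq. (1) with exponent $1$.

A state "has energy at most $E$" if it is supported on eigenvalues at most $E$. The precision $\delta$ always obeys $J/{\rm poly}(N)\le\delta\le J$. The *ground state problem* is to estimate $E_0$ within $\delta$ and to prepare a state of energy at most $E_0+\delta$, with probability at least $2/3$. When the spectral gap exceeds $\delta$, this state is an exact ground state. We allow an error $2^{-N}$ in trace distance, and we take $N$ large.

Let $W(E)$ be the number of eigenvalues at most $E$, counted with multiplicity. Let
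$$I(m)=\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m).$$
This function is convex and increases from $0$ to $\ln2$ on $[0,1]$. Hence $I(m)-I(rm)$ is nondecreasing in $m$. For $E\ge E_0$ define $m(E)\in[0,1]$ by
$$W(E)=2^Ne^{-NI(m(E))}.$$
Thus $m(E)$ is the magnetization at which $N$ free spins have entropy $\ln W(E)$.

### B. Main Results

**Theorem 1.** *Let $H$ obey the degree condition and let $E_0\le E\le0$. Define*
$$\Gamma=\sup_{0\le\rho\le1}\Big[I\big(\rho\,m(E)\big)-I\big(m(\rho^DE+\delta)\big)\Big].\tag{2}$$
*Given $H,E,\delta$, an algorithm on ${\rm poly}(N)$ qubits outputs a state of energy at most $E+\delta$, with probability at least $2/3$, within time*
$$\exp\big[N\Gamma/2+O(N^{3/4}\log^2N)\big].$$
*It does not need to know $W$. Even when $E<E_0$, any state that it outputs has energy at most $E+\delta$.*

Dropping the second term in Eq. (2) gives the Grover cost $\sqrt{2^N/W(E)}$.

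Given $\mu:(0,1)\to[0,1]$, say that a family of Hamiltonians *has profile* $\mu$ if $m(\rho^DE_0)\ge\mu(\rho)-o(1)$ for every fixed $\rho$. This is an upper bound on the density of states. Put
$$\Gamma_\mu=\sup_{0<\rho<1}\big[I(\rho)-I(\mu(\rho))\big].$$

**Corollary 1.** *For a family that obeys the degree condition and has profile $\mu$, the ground state problem can be solved in time $e^{N(\Gamma_\mu+\varepsilon)/2}$, for any fixed $\varepsilon>0$.*

A bound at one energy is already enough.

**Corollary 2.** *Let $H$ obey the degree condition. Fix $\eta,a\in(0,1)$, put $\rho_*=(1-\eta)^{1/D}$, and fix*
$$c<c_*=\min\{I(a),\ \ln2-I(\rho_*)\}/\ln2.$$
*Then one or both of these statements is true:*

1. *The algorithm solves the ground state problem in time $2^{(1-c)N/2}$.*
2. *$W((1-\eta)E_0)>2^{(1-\gamma)N}$, where $\gamma=I(a\rho_*)/\ln2$.*

Since $I(m)/m^2$ increases, $c_*\ge\min\{\gamma/\rho_*^2,\,h(\eta/2D)\}$, where $h$ is the binary entropy in bits. The corresponding constant in Ref. [9], for diagonal $H$, is $\min\{\gamma,h(\eta/2D)\}$. So nothing is lost by allowing noncommuting terms.

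Item 2 is often easy to exclude. Let $g$ be the largest sum of $|c_P|$ over the strings acting on any one qubit. For traceless $H$ and $E\le0$, Ref. [11] gives $W(E)\le2^Ne^{-E^2/2Ng^2}$. So every traceless local Hamiltonian with $|E_0|=\Omega(Ng)$ has a speedup, after the shift above if its degrees are mixed.

Mean field spin glasses have $|E_0|\ll Ng$, but they are covered too.

**Corollary 3.** *Let $H=N^{-1/2}\sum_{i<j}g_{ij}(X_iX_j+Y_iY_j+Z_iZ_j)$, with independent standard Gaussians $g_{ij}$. With probability $1-o(1)$ over the couplings, the ground state problem is solved in time $2^{0.327N}$.*

Appendix B gives a speedup for fermions, including the SYK model.

Finally, the exponent is optimal for black box algorithms. Call $\mu$ *admissible* if $\mu(\rho)/\rho$ is nondecreasing. This is no real restriction. By Eq. (7) below, a family with profile $\mu$ also has the profile $\rho\sup_{b\le\rho}\mu(b)/b$.

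**Theorem 2.** *Fix $D$, an admissible $\mu$, and $0<\varepsilon<\Gamma_\mu$. There is a family of diagonal Hamiltonians with $\|H\|\le2$ and $E_0=-1+o(1)$ that obeys the degree condition, has profile $\mu$, and has the following property. Any quantum algorithm that solves the ground state problem on it with $\delta=1/N$ makes at least $e^{N(\Gamma_\mu-\varepsilon)/2}$ queries to the entries of $H$.*

### C. Outline

Here is a heuristic reading of Eq. (2). Depolarizing the states of energy $E$ spreads them over a "cloud" of dimension at least $2^Ne^{-NI(\rho m(E))}$, with energy about $\rho^DE$. We run this heating backwards, alternating a little noise with a filter that lowers the energy.

A classical algorithm could keep a population just large enough that one member lies in the cloud, and clone the survivors of each filter, as in "go with the winners" [12]. The largest population needed would be $e^{N\Gamma}$.

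We replace cloning by unequal hopping amplitudes in an auxiliary Hamiltonian on a short chain, defined in section II. Section IV analyzes it using two explicit vectors. This style of argument comes from span programs and quantum walks [13–15].

The new difficulty is that the filters disturb the cloud, so we need entropy growth that holds from any starting state and with high probability. Section III derives this from an entropy inequality of Beigi and Mehrabi [16], through a quantum form of the blowing-up argument of Ref. [17]. The idea of depolarizing a ground state to count low energy states appears in Ref. [4].

Section V proves Theorem 1 and the corollaries. Section VI proves Theorem 2.

## II. The Algorithm

Set
$$L=\lceil N^{1/4}\rceil,\qquad \rho_j=1-\frac jL,\qquad r_j=\frac{\rho_j}{\rho_{j-1}},\qquad p_0=\frac{\delta}{16JL^D},\qquad\epsilon=\frac{p_0}L,$$
and
$$\ell=\big\lceil\sqrt N\ln(4\sqrt N/\epsilon)\big\rceil,\qquad\Lambda=\ell\ln(4N)+\ln(8/\epsilon)=O(\sqrt N\log^2N).\tag{3}$$
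Level $0$ is the target, and level $L$ is infinite temperature. Note that $r_L=0$.

**Filters.** Put $E'=E+\delta/2$. Let $\theta_0=E$, and let $\theta_j=\rho_j^DE'$ for $0<j<L$. For $j<L$ let $F_j=f_j(H)$, where $0\le f_j\le1$, $f_j(x)=1$ for $x\le\theta_j$, and $f_j(x)=0$ for $x\ge\theta_j+\delta/4$. Section V fixes $f_j$ in between. Let $F_L=\mathbb 1$. Then
$${\rm tr}F_j^2\le W(\rho_j^DE+\delta)\quad(j<L),\qquad W_0\equiv{\rm tr}F_0^2\ge W(E).\tag{4}$$

**Weights.** The algorithm guesses an integer $k\in[0,N]$. The guess is *correct* if $2^k\le W_0<2^{k+1}$. Define $m_0$ by $2^k=2^Ne^{-NI(m_0)}$, and put
$$w_j=2^{-N}e^{NI(\rho_jm_0)+j\Lambda}\quad(j<L),\qquad w_L=2^{-N}.$$
In particular $w_0=2^{-k}$.

**The chain.** Let $R_1,\dots,R_L$ be registers that each hold the name of a Pauli string. Let $\mathcal V_j$ be the space of the $N$ system qubits together with $R_{j+1},\dots,R_L$. Define maps from $\mathcal V_j$ to $\mathcal V_{j-1}$ by
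$$U_j\psi=\sum_P\sqrt{\pi_{r_j}(P)}\;P\psi\otimes|P\rangle_{R_j},\qquad B_j=\sqrt{w_{j-1}/w_j}\;F_{j-1}U_j.$$
Write $[\psi]$ for the partial trace of $|\psi\rangle\langle\psi|$ over the registers. For any operator $A$ on the system,
$$[U_j\psi]=\mathcal N_{r_j}([\psi]),\qquad U_j^\dagger AU_j=\mathcal N_{r_j}(A).\tag{5}$$

Let $\mathcal A=\bigoplus_{j=0}^L\mathcal V_j$ and $\mathcal B=\bigoplus_{j=1}^L\mathcal V_j$. Define $G:\mathcal B\to\mathcal A$ by $(Gx)_j=x_j-B_{j+1}x_{j+1}$, omitting the undefined term at each end. On $\mathcal A\oplus\mathcal B$ let
$$K=\begin{pmatrix}0&G\\G^\dagger&0\end{pmatrix}.$$
This describes hopping on a chain of $2L+1$ sites. Let $\phi=|0\rangle^{\otimes N}\in\mathcal V_L$, and let $s\in\mathcal A$ be $\phi$ placed at level $L$.

> **Algorithm 1** (one run, with parameters $k$ and $T$)
>
> 1. Prepare $s$.
> 2. Choose $t_1,t_2$ independently and uniformly in $[0,T]$, and apply $e^{-iK(t_1-t_2)}$.
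> 3. Measure the site. If it is level $0$, output the system qubits. Otherwise report failure.

Amplitude enters level $0$ only through $B_1$, so any output lies in the range of $F_0$. It therefore has energy at most $E+\delta$, whatever $k$ and $T$ are.

## III. Entropy Growth Under Noise

Let $S$ be the von Neumann entropy in nats, and let $\Delta(\sigma)=N\ln2-S(\sigma)$. The following lemma is the quantum Mrs. Gerber's lemma of Ref. [16, Corollary 28]. Appendix A gives a proof for completeness.

**Lemma 1.** *If an $N$-qubit state has $\Delta(\sigma)=NI(m)$, then $\Delta(\mathcal N_r(\sigma))\le NI(rm)$.*

Since $I(m)-I(rm)$ is nondecreasing, it follows that for $c\ge0$,
$$\Delta(\sigma)\le NI(m)+c\quad\Longrightarrow\quad\Delta(\mathcal N_r(\sigma))\le NI(rm)+c.\tag{6}$$

We need to control almost all of the spectrum of $\mathcal N_r(\sigma)$, which its entropy alone does not do. The next lemma is the tool for this. Chebyshev polynomials were used for a related expansion bound in Ref. [18].

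**Lemma 2.** *Let $0\le r<1$ and let $\Pi$ be a projector. Let $\Pi^+$ project onto the span of the ranges of $P\Pi$, over all strings $P$ of weight at most $\ell$. For every unit vector $\psi$,*
$$\sum_P\pi_r(P)\,\big\|(\mathbb 1-\Pi^+)P\,\mathcal N_r(\Pi)\psi\big\|^2\le4e^{-2\ell/\sqrt N}.$$

*Proof.* The vector valued function $\Phi(P)=P\Pi P\psi$ has norm at most $1$ in $L^2(\pi_r)$. Its mean is $\bar\Phi=\mathcal N_r(\Pi)\psi$.

Let $R$ be the operator that averages a function over resampling one uniformly chosen coordinate of $P$. It is the mean of $N$ commuting orthogonal projections. So it fixes constants and has spectrum in $[0,1-1/N]$ on their orthogonal complement.

Put $x_0=N/(N-1)$ and $q(x)=T_\ell(x_0x)/T_\ell(x_0)$, where $T_\ell$ is the Chebyshev polynomial. Then $q(1)=1$, and for $N\ge3$,
$$T_\ell(x_0)\ge\tfrac12\big(1+\sqrt{2/N}\big)^\ell\ge\tfrac12e^{\ell/\sqrt N}.$$
Hence $\|q(R)\Phi-\bar\Phi\|\le2e^{-\ell/\sqrt N}$ in $L^2(\pi_r)$.

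The value $(q(R)\Phi)(P)$ is a linear combination of values $\Phi(P')$ with $P'$ differing from $P$ in at most $\ell$ places. For each such $P'$, the vector $P\Phi(P')=(PP')\Pi P'\psi$ lies in the range of $\Pi^+$. So $(\mathbb 1-\Pi^+)P$ annihilates $(q(R)\Phi)(P)$, and the bound follows. ∎

**Lemma 3.** *Let $0<\epsilon<1$, $0\le r<1$, $0\le m\le1$ and $c\ge0$, and define $\ell,\Lambda$ by Eq. (3). Suppose that ${\rm tr}\,Y\le1$ and $0\preceq Y\preceq w=2^{-N}e^{NI(m)+c}$. Then the eigenvalues of $\mathcal N_r(Y)$ that exceed $w'=2^{-N}e^{NI(rm)+c+\Lambda}$ sum to at most $\epsilon$.*

*Proof.* Let $\Pi$ project onto those eigenvalues, so that ${\rm tr}\,\Pi<1/w'$. Suppose that their sum, which equals ${\rm tr}(\mathcal N_r(\Pi)Y)$, exceeds $\epsilon$.

Let $\Pi'$ project onto the eigenvalues of $\mathcal N_r(\Pi)$ that are at least $\epsilon/2$. Then $\epsilon<\epsilon/2+w\,{\rm tr}\,\Pi'$. So the state $\sigma=\Pi'/{\rm tr}\,\Pi'$ has $\Delta(\sigma)\le NI(m)+c+\ln(2/\epsilon)$. By Eq. (6),
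$$\Delta(\mathcal N_r(\sigma))\le NI(rm)+c+\ln(2/\epsilon).$$

Now apply Lemma 2 to each eigenvector of $\mathcal N_r(\Pi)$ in the range of $\Pi'$. This shows that $\mathcal N_r(\sigma)$ has weight at most $16\epsilon^{-2}e^{-2\ell/\sqrt N}\le1/N$ outside $\Pi^+$. Also ${\rm tr}\,\Pi^+\le(4N)^\ell\,{\rm tr}\,\Pi$. Measuring $\Pi^+$ and discarding the outcome cannot decrease entropy, so
$$S(\mathcal N_r(\sigma))\le\ln2+\ln{\rm tr}\,\Pi^++\tfrac1N\ln2^N<\ln4+\ell\ln(4N)-\ln w'.$$
This says that $\Delta(\mathcal N_r(\sigma))>NI(rm)+c+\ln(2/\epsilon)$, a contradiction. ∎

**Lemma 4.** *If $H$ obeys the degree condition, then $m(r^DE+\delta)\le r\,m(E)+o(1)$, uniformly for $E_0\le E\le0$ and $0\le r<1$.*

*Proof.* Let $Y$ be the maximally mixed state on energies at most $E$. The mean energy of $\mathcal N_r(Y)$ is at most $r^DE$. By Markov's inequality for $H+J$, it has weight at least $\delta/2J$ on energies at most $r^DE+\delta$.

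Lemma 3 with $\epsilon=\delta/4J$ and $c=0$ then gives $w'\,W(r^DE+\delta)\ge\delta/4J$. Hence $I(m(r^DE+\delta))\le I(r\,m(E))+o(1)$. The claim follows because $I^{-1}$ is uniformly continuous. ∎

For fixed $0<b<\rho$, take $E=\rho^DE_0$, $\delta=|E_0|/N$ and $r^D\rho^D=b^D+1/N$. This gives
$$\frac{m(\rho^DE_0)}\rho\ge\frac{m(b^DE_0)}b-o(1).\tag{7}$$

## IV. Transport Along the Chain

Throughout this section $E_0\le E\le0$ and the guess $k$ is correct.

### A. Heating and a Zero Mode

We heat the target states, discarding at each step both large eigenvalues and high energies. Define
$$Z_0=\mathbb 1/W_0,\qquad Y_j=F_jZ_jF_j,\qquad Z_j=\mathcal N_{r_j}(Y_{j-1})\,Q_j\quad(1\le j\le L),$$
where $Q_j$ projects onto the eigenvalues of $\mathcal N_{r_j}(Y_{j-1})$ that are at most $w_j$. Then $0\preceq Z_j\preceq w_j$ and ${\rm tr}\,Y_j\le1$ for all $j$. The projectors $Q_j$ appear only in the analysis.

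**Lemma 5.** *The surviving weight $p={\rm tr}\,Y_{L-1}$ is at least $p_0$.*

*Proof.* For $j<L$ let $M_j=E'-\rho_j^{-D}H$, so that $\|M_j\|\le M\equiv2JL^D$. The state $Y_0$ has energy at most $E+\delta/4$, so ${\rm tr}(M_0Y_0)\ge\delta/4$. For $0<j<L$ we have three facts:

- The degree condition gives $\mathcal N_{r_j}(M_j)\succeq M_{j-1}$.
- Lemma 3, with $m=\rho_{j-1}m_0$ and $c=(j-1)\Lambda$, shows that the positive operator $\mathcal N_{r_j}(Y_{j-1})-Z_j$ has trace at most $\epsilon$.
- $F_jM_jF_j\succeq M_j$, because $F_j$ and $M_j$ commute and $F_j=1$ wherever $M_j\ge0$.

Together these give ${\rm tr}(M_jY_j)\ge{\rm tr}(M_{j-1}Y_{j-1})-\epsilon M$. Therefore
$$Mp\ge{\rm tr}(M_{L-1}Y_{L-1})\ge\delta/4-L\epsilon M=\delta/8.\qquad∎$$

**Lemma 6.** *There is $\xi\in\mathcal A$ with $K\xi=0$, $\|\xi\|^2\le L+1$ and $\langle s|\xi\rangle=p$.*

*Proof.* Define
$$z_L=\phi,\qquad z_{j-1}=\sqrt{w_{j-1}/w_j}\;U_jQ_jF_jz_j,\qquad\xi_j=w_j^{-1}Z_jF_jz_j.$$
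By Eq. (5),
$$B_j^\dagger\xi_{j-1}=w_j^{-1}\,U_j^\dagger Y_{j-1}U_j\,Q_jF_jz_j=\xi_j.$$
So $G^\dagger\xi=0$. Since $\mathcal N_0(Y_{L-1})=p\,w_L\mathbb 1$, we have $Q_L=\mathbb 1$ and $\xi_L=p\phi$.

We have $[z_{L-1}]=w_{L-1}\mathbb 1$. The noise is unital and $Q_jF_j$ is a contraction, so by induction $[z_j]\preceq w_j$ for all $j<L$. For these $j$,
$$\|\xi_j\|^2\le w_j^{-1}\,{\rm tr}(F_jZ_j^2F_j)\le{\rm tr}\,Y_j\le1.\qquad∎$$

### B. Cooling and the Success Probability

Let $v_L=\phi$ and $v_{j-1}=B_jv_j$. Let $v=(v_1,\dots,v_L)\in\mathcal B$, and regard $v_0$ as a vector of $\mathcal A$ at level $0$. By construction,
$$Kv=s-v_0.\tag{8}$$

**Lemma 7.** *$\|v_0\|^2\le2$ and $\|v\|^2\le2Le^{N\Gamma+L\Lambda}$.*

*Proof.* The induction used for $z_j$ gives $[v_j]\preceq w_jF_j^2$ for $j<L$. So $\|v_0\|^2\le w_0W_0\le2$.

Since $2^{k+1}>W(E)$, we have $NI(m_0)\le NI(m(E))+\ln2$. As in Eq. (6), this implies $NI(\rho_jm_0)\le NI(\rho_jm(E))+\ln2$. Eq. (4) now gives $\|v_j\|^2\le2e^{N\Gamma+L\Lambda}$ for $j<L$.

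The same bound holds for the unit vector $v_L$, because taking $\rho=1$ in Eq. (2) shows that $\Gamma\ge0$. ∎

**Lemma 8.** *Let $\nu=p_0^2/(L+1)$. If $T\ge4\|v\|/\nu$, then Algorithm 1 succeeds with probability at least $\nu^2/8$.*

*Proof.* The mean of the evolved vector is $y=g(K)s$, where
$$g(x)=\Big(\frac{\sin(xT/2)}{xT/2}\Big)^2.$$
We have $g\ge0$, $g(0)=1$ and $|x|g(x)\le2/T$. The first two facts and Lemmas 5 and 6 give
$$\langle s|y\rangle\ge|\langle s|\xi\rangle|^2/\|\xi\|^2\ge\nu.$$
The third fact and Eq. (8) give
$$|\langle s|y\rangle-\langle v_0|y\rangle|=|\langle v|Kg(K)|s\rangle|\le2\|v\|/T\le\nu/2.$$

So $|\langle v_0|y\rangle|\ge\nu/2$. By Lemma 7, the part of $y$ at level $0$ has squared norm at least $\nu^2/8$. By convexity of the squared norm, the success probability is at least as large. ∎

## V. Proof of Theorem 1 and the Corollaries

*Proof of Theorem 1.* For $T=1,2,4,\dots,2^N$ in turn, run Algorithm 1 $\lceil16/\nu^2\rceil$ times for each $k$, stopping at the first output. The number $\nu$ is only polynomially small. By Lemmas 7 and 8, with probability at least $1-e^{-2}$ we stop with
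$$T\le{\rm poly}(N)\,e^{(N\Gamma+L\Lambda)/2}.$$

It remains to implement the evolution. We use the standard constructions of Ref. [19], with error $\epsilon_0=2^{-N^2}$.

There is a polynomial of degree $O((J/\delta)\log(1/\epsilon_0))$, with values in $[0,1]$ on $[-J,J]$, that is within $\epsilon_0$ of $1$ below $\theta_j$ and within $\epsilon_0$ of $0$ above $\theta_j+\delta/4$. We define $f_j$ to equal this polynomial in between. Then $F_j$ has a block encoding with constant normalization, polynomial cost and error $O(\epsilon_0)$.

The map $U_j$ prepares a product state in $R_j$ and applies controlled Pauli operators. Hence $K$ has a block encoding of polynomial cost, with normalization $O(L)\,(1+\max_j\sqrt{w_{j-1}/w_j})$. By convexity of $I$,
$$\ln(w_{j-1}/w_j)\le N\big[I(1)-I(1-1/L)\big]+L\Lambda=O(N^{3/4}\log^2N).$$

Hamiltonian simulation for a time at most $T$ costs ${\rm poly}(N)\,T$ times the normalization, which gives the stated bound. The total error over all runs is at most $2^{O(N)}\epsilon_0$. ∎

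*Proof of Corollary 1.* Replace $\delta$ by a precision that is at most $\delta/2$ and at most $|E_0|/N$. Run the algorithm for every $E$ on a grid of spacing $\delta$ in $[-J,0]$, sharing the allowed time equally. Keep the least $E$ that gives an output. An output at $E$ certifies that $E_0\le E+\delta$. So it suffices to show that $\Gamma\le\Gamma_\mu+o(1)$ at a grid point in $[E_0,E_0+\delta]$.

Fix an integer $n$. Suppose that $(i+1)/n\le\rho\le(i+2)/n$ with $1\le i\le n-2$. Then $\rho^DE+\delta\le(i/n)^DE_0$ for large $N$, so the bracket in Eq. (2) is at most
$$I\big(\tfrac{i+2}n\big)-I\big(\mu(\tfrac in)\big)+o(1)\le\Gamma_\mu+I(1)-I\big(1-\tfrac2n\big)+o(1).$$
For $\rho\le2/n$ the bracket is at most $I(2/n)$. Since $\Gamma_\mu\ge0$ and $n$ is arbitrary, the claim follows. ∎

*Proof of Corollary 2.* If item 2 fails, then $m(\rho_*^DE_0)\ge a\rho_*$. By Eq. (7), $H$ has the profile that equals $a\rho$ for $\rho\ge\rho_*$ and $0$ otherwise. For this profile,
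$$\Gamma_\mu=\max\{I(\rho_*),\ \ln2-I(a)\}=(1-c_*)\ln2.$$
Now apply Corollary 1. ∎

Remark: this profile is admissible. Theorem 2, applied with a slightly larger $a$, shows that no black box algorithm improves on $c_*$.

*Proof of Corollary 3.* We first bound $W$. For Hermitian $A_i$ and independent standard Gaussians $g_i$, Ref. [20] gives
$$\mathbb E\,{\rm tr}\,e^{t\sum_ig_iA_i}\le{\rm tr}\,e^{(t^2/2)\sum_iA_i^2}.\tag{9}$$
Write $\vec\sigma_i=(X_i,Y_i,Z_i)$. We have $(\vec\sigma_i\cdot\vec\sigma_j)^2=3-2\vec\sigma_i\cdot\vec\sigma_j$ and $2\sum_{i<j}\vec\sigma_i\cdot\vec\sigma_j\succeq-3N$. So here $\sum A_i^2\preceq\frac32(N+1)$, and
$$\mathbb E\,W(-xN)\le2^Ne^{-x^2N^2/(3N+3)}.$$
Apply Markov's inequality at the multiples of $1/N$. With probability $1-o(1)$, we get $W(-xN)\le2^Ne^{-x^2N/3+o(N)}$ for all $x\in[0,1]$.

Next we bound $E_0$ using a product state. Add an independent diagonal to the matrix $g_{ij}/\sqrt N$ to obtain a GOE matrix $A$. If the rows of an $N\times3$ matrix $n$ are the Bloch vectors of a pure product state, its energy is $\frac12{\rm tr}(n^TAn)-\frac12{\rm tr}A$.

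Let the columns of $V$ be eigenvectors for the three least eigenvalues $\lambda_1\le\lambda_2\le\lambda_3$ of $A$. The frame $V$ is uniformly distributed and independent of the eigenvalues. Take $n_i=V_i/|V_i|$, where $V_i$ is the $i$th row.

Given $V$ and the eigenvalues, the mean of $A$ on the orthogonal complement of $V$ is a scalar. This scalar is the average of the other eigenvalues, and its expected absolute value is $o(1)$. Since $\mathbb E\lambda_3\to-2$,
$$\mathbb E\,E_0\le-\mathbb E\|V^Tn\|_F^2+o(N)\le-\tfrac13\Big(\sum_i\mathbb E|V_i|\Big)^2+o(N)=-\frac{8N}{3\pi}+o(N).$$
The middle step uses ${\rm tr}(V^Tn)=\sum_i|V_i|$ and Jensen's inequality. The last uses that a standard Gaussian vector in three dimensions has mean length $\sqrt{8/\pi}$. As $E_0$ is $O(\sqrt N)$-Lipschitz in the $g_{ij}$, the same bound holds for $E_0$ with probability $1-o(1)$.

So $H$ has the profile given by $I(\mu(\rho))=\kappa\rho^4$, with $\kappa=64/(27\pi^2)$. Because $I'(\rho)\ge\rho$ and $4\kappa<1$, the function $I(\rho)-\kappa\rho^4$ is increasing. Hence $\Gamma_\mu=\ln2-\kappa$, and $\Gamma_\mu/(2\ln2)<0.3268$. ∎

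## VI. Proof of Theorem 2

The idea is to hide a narrow well in a flat plateau, placed at the energy where the supremum defining $\Gamma_\mu$ is nearly attained.

Choose $b\in(0,1)$, and then $a\in(0,1)$ slightly larger than $\mu(b)/b$, so that $I(b)-I(ab)>\Gamma_\mu-\varepsilon$. Put $\alpha={\rm artanh}\,b$ and $\beta={\rm artanh}(ab)$. For $x,z\in\{\pm1\}^N$ define
$$\bar x=\frac1N\sum_ix_i,\qquad c=\frac1N\sum_ix_iz_i,\qquad u_1=\frac{\bar x}a,\qquad u_2=\frac{\alpha c-\beta\bar x}{\alpha-a\beta}.$$
The overlap $c$ is a convex combination of $u_1$ and $u_2$, with weight $a\beta/\alpha$ on $u_1$. Let
$$\varphi(u)=\big(\max\{0,\ \min\{u_1,\max\{b,u_2\}\}\}\big)^D.$$

Let $\tilde\varphi$ be the convolution of $\varphi$ with a smooth probability density scaled to a disc of radius $\omega=N^{-1/2}$. For a large constant $C$, define
$$H_z(x)=-\tilde\varphi(u_1,u_2)-C\omega,\qquad H_\varnothing(x)=-\tilde\varphi(u_1,0)-C\omega.$$
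The family consists of the $H_z$ with $|\bar z-a|\le N^{-1/3}$.

**Degree condition.** The function $\varphi$ is Lipschitz on bounded sets and obeys $\varphi(ru)\ge r^D\varphi(u)$ for $0\le r\le1$. So $u\cdot\nabla\varphi\le D\varphi$ almost everywhere. On the bounded region that matters, we therefore have
$$\tilde\varphi=\varphi+O(\omega),\qquad u\cdot\nabla\tilde\varphi\le D\tilde\varphi+O(\omega),$$
and the second derivatives of $\tilde\varphi$ are $O(1/\omega)$.

On diagonal operators, the generator $\mathcal L$ of $\mathcal N_{e^{-t}}$ flips each bit at rate $1/2$. Each flip changes $u$ by $O(1/N)$, and $\mathcal Lu=-u$. Taylor's theorem gives
$$\mathcal LH_z=u\cdot\nabla\tilde\varphi+O\Big(\frac1{N\omega}\Big)\le D\tilde\varphi+O(\omega)\le-DH_z,$$
once $C$ is large enough. So $e^{Dt}e^{t\mathcal L}H_z$ is nonincreasing in $t$, which is Eq. (1).

**Profile.** Since $\min\{u_1,u_2\}\le c\le1$, we have $\varphi\le1$ at every $x$. At $x=z$ both $u_1$ and $u_2$ are $1+o(1)$. So $E_0=-1+o(1)$.

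Suppose that $H_z(x)\le\rho^DE_0$. Then $\bar x\ge a\rho-o(1)$. If $\rho>b$, then also $u_2\ge\rho-o(1)$, and so $c\ge\rho-o(1)$.

For $t\ge0$, at most $2^Ne^{-NI(t)}$ strings have overlap at least $t$ with a given string. Hence $m(\rho^DE_0)$ is at least $a\rho-o(1)$ for $\rho\le b$, and at least $\rho-o(1)$ for $\rho>b$. Admissibility gives $\mu(\rho)\le a\rho$ in the first range and $\mu(\rho)\le\rho$ in the second.

**Queries.** Draw the $z_i$ independently with mean $a$. Then $H_z$ lies in the family with probability $1-o(1)$. For every fixed $x$, the quantity
$$\prod_i\frac{1+bx_iz_i}{1+abx_i}=\exp\Big(N\big[(\alpha-a\beta)(u_2-b)+I(b)-I(ab)\big]\Big)$$
has mean $1$ over $z$. By Markov's inequality, $u_2>b-\omega$ has probability at most
$$q=e^{-N[I(b)-I(ab)]+O(\sqrt N)}.$$

Outside this event, $H_z(x)=H_\varnothing(x)$. By the hybrid argument [21], after $t$ queries the states of the algorithm on $H_z$ and on $H_\varnothing$ differ by at most $2t\sqrt q$, on average over $z$.

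Measuring a correct output for $H_z$ gives an $x$ with $u_2>b$. The output for $H_\varnothing$ is independent of $z$, so it does this with probability at most $q$. Therefore $t=\Omega(q^{-1/2})$. ∎

## VII. Discussion

Theorems 1 and 2 determine the query exponent of the ground state problem given the degree condition and a bound on the density of states. The upper bound holds for all such Hamiltonians, while the hard instances are diagonal. In this model, noncommutativity does not change the exponent.

The hard instances obey Eq. (1) but are not polynomials of degree $D$. This cannot be avoided, since such a polynomial can be learned with polynomially many queries. So Theorem 2 does not limit algorithms that use the individual terms of $H$. We also do not know whether the promise on $W$ can be removed for 2-local Hamiltonians.

The exponent in Corollary 3 is only an upper bound on the runtime, since its proof uses a product state and an annealed count. Better bounds on $W$ would lower it with no change to the algorithm. Likewise, Lemma 1 is tight for product states, and a highly entangled ground state may gain entropy faster. It would be interesting to find a natural model where this provably allows smaller weights $w_j$, so that entanglement makes the ground state easier to find.

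## Appendix A: Proof of Lemma 1

The statement is due to Ref. [16]. By continuity we may assume that $\sigma$ has full rank. Define $\psi$ by $\psi(I(m))=m\,{\rm artanh}\,m$. At $m=\tanh y$ its derivative is $1+\sinh(2y)/(2y)$, so $\psi$ is convex.

We first compare two states. Let $P$ be a Pauli operator, and write $\sigma=\bar\sigma+\tau$ and $P\sigma P=\bar\sigma-\tau$. The function $t\mapsto{\rm tr}(\tau-t\bar\sigma)_+$ is convex, equals $-t$ for $t\le-1$, and vanishes for $t\ge1$. So it equals $\mathbb E(\zeta-t)_+$ for some random variable $\zeta\in[-1,1]$ of mean zero. Hence ${\rm tr}(x\tau+y\bar\sigma)_+=\mathbb E(x\zeta+y)_+$ for all real $x,y$.

Frenkel's formula [22] for the relative entropy of two states is
$$S(\sigma\|\sigma')=\int_1^\infty\Big[\frac{{\rm tr}(\sigma-t\sigma')_+}t+\frac{{\rm tr}(\sigma'-t\sigma)_+}{t^2}\Big]dt.$$
It also holds classically. So the relative entropies among $\bar\sigma\pm\tau$ and $\bar\sigma$ equal those among the densities $1\pm\zeta$ and $1$. Jensen's inequality then gives
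$$\tfrac12S(\sigma\|P\sigma P)=\mathbb E\,\psi(I(|\zeta|))\ge\psi\big(\mathbb E\,I(|\zeta|)\big)=\psi\big(S(\bar\sigma)-S(\sigma)\big).\tag{10}$$

Under $\mathcal N_{e^{-t}}$, the deficit $\Delta$ decreases at the rate
$$\Sigma(\sigma)=\tfrac14\sum_i\ \sum_{P\in\{X_i,Y_i,Z_i\}}S(\sigma\|P\sigma P),$$
which is invariant under single-qubit rotations. We show by induction on $N$ that $\Sigma(\sigma)\ge N\psi(\Delta(\sigma)/N)$.

Rotate qubit 1 so that $X_1$ and $Y_1$ have mean zero and the term for $X_1$ is no larger than the term for $Y_1$. Take $P=X_1$ and $\chi=S(\bar\sigma)-S(\sigma)$. By Eq. (10), qubit 1 contributes at least $\psi(\chi)$.

We have $\bar\sigma=\frac12\sum_\pm|\pm\rangle\langle\pm|\otimes\sigma_\pm$ for states $\sigma_\pm$ on the other qubits, and
$$\Delta(\sigma)=\chi+\tfrac12\sum_\pm\Delta(\sigma_\pm).$$
By data processing, the other qubits contribute at least $\frac12\sum_\pm\Sigma(\sigma_\pm)$. The inductive hypothesis and the convexity of $\psi$ give the claim.

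Finally, write $\Delta(\mathcal N_{e^{-t}}(\sigma))=NI(m_t)$. The claim says that $dm_t/dt\le-m_t$, so $m_t\le e^{-t}m$. ∎

## Appendix B: Fermions

Let $H$ be a combination of monomials of even degree $D$ in $2N$ Majorana operators. Let $\mathcal N_r$ apply each Majorana operator independently with probability $(1-r)/2$. This channel multiplies an even monomial of degree $k$ by $r^k$, so Eq. (1) holds. Also, $\mathcal N_0$ is completely depolarizing.

On even operators, $\mathcal N_r$ is the fermionic Ornstein–Uhlenbeck semigroup. By Ref. [23], it is a contraction from the normalized $p$-norm to the normalized $q$-norm when $1<p\le q$ and $r^2\le(p-1)/(q-1)$. Take $q=1+t$ and $p=1+r^2t$, and let $t\to0$. This gives $\Delta(\mathcal N_r(\sigma))\le r^2\Delta(\sigma)$ for even states.

This is Lemma 1 with $I(m)$ replaced by $m^2\ln2$, and every state to which we applied that lemma is even. Lemma 2 holds with $2N$ coordinates in place of $N$, and doubling $\ell$ compensates for this in Lemma 3. The new function $I$ has all the properties listed in section I.A. So Theorem 1 and Corollaries 1 and 2 hold for fermions with $I(m)=m^2\ln2$.

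As an example, take the SYK model with $D=4$, normalized so that $\mathbb E H^2=\mathbb 1$. Eq. (9) gives $\mathbb E\,W(E)\le2^Ne^{-E^2/2}$ for $E\le0$. Ref. [24] gives $E_0\le-c\sqrt N$ with high probability, for a constant $c>0$. As in the proof of Corollary 3, the model then has a profile with
$$\Gamma_\mu=\sup_{0<\rho<1}\big[\rho^2\ln2-c^2\rho^8/2\big]<\ln2.$$
So with high probability its ground state problem is solved in time $2^{(1-c')N/2}$, for some $c'>0$.
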